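# Fully Distributed Leader-Follower Consensus of Linear Multi-agent Systems on Directed Graphs Without Adaptive Gains

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether adaptation is needed to design consensus protocols without global information. Adaptive protocols raise their coupling gains until these suit the unknown graph, and the required gains can be exponential in the number of agents. We construct a fixed protocol for identical stabilizable and detectable linear agents, assuming that each follower measures its output relative to each neighbor separately. No communication channel is needed, because two scalars are signaled through the motion itself. The protocol is globally Lipschitz, with a constant independent of the graph. It runs on unsynchronized clocks of any common period and allows any known common measurement delay. For a leader with zero input, the closed loop is globally exponentially stable on every leader-rooted directed graph, at a rate independent of the graph. It is also input-to-state stable with a linear gain. Both results extend to uniformly jointly rooted switching graphs with a known dwell time. The overshoot bound is exponential in the depth of the graph. For exponentially unstable agents, no protocol with a fixed update period avoids such an overshoot. Nor can a differentiable finite-dimensional periodic protocol that treats neighbors alike be exponentially stabilizing on all these graphs.

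**Index Terms**—Multi-agent system, consensus, distributed control, output feedback, sampled-data control, input-to-state stability.

## I. Introduction

In leader-follower consensus, a group of followers must reproduce the motion of a leader that most of them cannot observe. For general linear agents, the standard protocols apply a feedback gain to a weighted sum of relative measurements [1], [2]. Their implementation is local, but their design is not, since the gain must be matched to the Laplacian spectrum. A gain that suits one network can fail when the network grows [3]. A protocol is called fully distributed if its design also uses no global information.

The established route to such protocols is adaptation. Following work on undirected graphs [4], Li, Wen, Duan, and Ren [5] gave an adaptive state feedback protocol for all leader-rooted directed graphs. They left output feedback and leaders with nonzero input for future work. Output feedback was obtained in [6] with observers whose variables are exchanged between neighbors. The drift of the gains under disturbances was addressed in [7]. The recent adaptive design without such exchange in [8] assumes minimum-phase, left-invertible agents of relative degree one.

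These protocols remove the Laplacian spectrum from the design, but it still determines how large the gains must become. Designs with fixed linear gains instead restrict the instability of the agents. The scale-free protocols of [9] require all poles to lie in the closed left half-plane. In discrete time [10] and over jointly connected graphs [11], the admissible instability depends on the graph.

We show that neither adaptation nor a restriction on instability is needed if the followers measure their neighbors separately. The contributions are as follows.

1. For every stabilizable and detectable agent model, one globally Lipschitz, positively homogeneous protocol achieves exponential consensus on all leader-rooted directed graphs when the leader has zero input. Its Lipschitz constant and convergence rate do not depend on the graph. All controller variables converge to zero from arbitrary initial values.
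2. The same protocol is input-to-state stable, with a linear gain, with respect to disturbances, measurement noise, and the leader's input. It also works on uniformly jointly rooted switching graphs, provided that its period is at most one seventh of the dwell time.
3. For exponentially unstable agents, the result is sharp in two respects. Among finite-dimensional periodic protocols that treat neighbors alike, Lipschitz continuity cannot be strengthened to differentiability. Among protocols with a fixed update period, an overshoot exponential in the depth of the graph is unavoidable.

To our knowledge, no earlier protocol has the properties in the first item.

The closest idea is the freshness index of Mitra, Richards, Bagchi, and Sundaram [12]. Their distributed observer tracks an arbitrarily unstable system over time-varying graphs. Nodes exchange estimates and integer ages, and adopt the freshest estimate. This needs a communication channel, the selection is discontinuous, and the ages do not vanish at consensus. We replace the age by an error radius that does vanish. The difficulty is that a group of followers with zero radius then looks exactly like a second leader. A second signal, which we call an alarm, resolves this.

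Other ingredients are classical: signaling through the plant [13], generalized hold functions [14], the intersection of error intervals [15], and recovery from arbitrary initial memory in self-stabilizing algorithms [16].

Section II collects preliminaries, and Section III states and motivates the problem. Section IV presents the protocol and the main theorem. Section V treats disturbances and switching graphs. Section VI proves the two impossibility results, and Section VII concludes.

## II. Mathematical Preliminaries

For a real vector, $|\cdot|$ is the maximum norm, and $\|\cdot\|$ is the induced matrix norm. For a complex number, $|\cdot|$ is the modulus, and $\iota$ is the imaginary unit. The vector of ones is $\mathbf 1$. Inequalities, maxima, and minima of vectors are taken entrywise, and $x_+=\max\{x,0\}$.

Graphs have node set $\{0,1,\dots,N\}$. An edge $(j,i)$ means that $j$ is a neighbor of $i$, and $\mathcal N_i$ is the set of neighbors of $i$. Node 0 has no neighbors. We write $\mathcal L_1$ for the Laplacian matrix with unit weights, with the row and column of node 0 deleted.

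**Lemma 1** (Perron–Frobenius [17]). *The spectral radius of an irreducible nonnegative matrix is an eigenvalue with an entrywise positive left eigenvector.*

The next lemma describes how several estimates with error radii will be combined.

**Lemma 2.** *Given finitely many vectors $p_j$ and numbers $\varrho_j\ge0$, let*
$$
\overline p=\min_j(p_j+\varrho_j\mathbf 1),\qquad \underline p=\max_j(p_j-\varrho_j\mathbf 1),\qquad \delta=|(\underline p-\overline p)_+|.
$$
*Then $|\frac12(\overline p+\underline p)-p_j|\le\varrho_j+\delta/2$ for every $j$. If some $z$ satisfies $|z-p_j|\le\varrho_j$ for all $j$, then $\delta=0$.*

*Proof.* We have
$$
\tfrac12(\overline p+\underline p)=\overline p+\tfrac12(\underline p-\overline p)\le p_j+(\varrho_j+\delta/2)\mathbf 1,
$$
and the lower bound is symmetric. A common point $z$ satisfies $\underline p\le z\le\overline p$. ∎

## III. Problem Statement and Motivations

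The agents are described by
$$
\dot x_i=Ax_i+Bu_i,\qquad y_i=Cx_i,\qquad i=0,\dots,N. \tag{1}
$$
Agent 0 is the leader, and $u_0=0$. Follower $i$ knows its own input and measures $y_{ij}=y_i-y_j$ for each $j\in\mathcal N_i$. Each measurement arrives after a known delay $\tau\ge0$. Nothing else is received.

Let $e_i=x_i-x_0$. For use in Section V, we include disturbances in the error equations:
$$
\dot e_i=Ae_i+Bu_i+d_i,\qquad y_{ij}=C(e_i-e_j)+n_{ij},\qquad i=1,\dots,N. \tag{2}
$$
Here $d_i$ and $n_{ij}$ are measurable and locally bounded, and $w(t)$ denotes the largest of all $|d_i(t)|$ and $|n_{ij}(t)|$. A nonzero leader input contributes $-Bu_0$ to $d_i$. The system is *undisturbed* if $w=0$.

*Assumption 1:* Every follower can be reached from the leader along a directed path.

The *depth* of a follower is the length of a shortest such path. The largest depth is denoted by $D$, so that $1\le D\le N$. The agents know neither $D$ nor $N$.

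*Assumption 2:* For the desired rate $\alpha>0$, the pair $(A+\alpha I,B)$ is stabilizable and the pair $(C,A+\alpha I)$ is detectable.

Stabilizable and detectable agents satisfy Assumption 2 for all small $\alpha$. Controllable and observable agents satisfy it for every $\alpha$.

For $C=I$ and $\tau=0$, consensus under Assumption 1 is achieved in [5] by
$$
u_i=-c_i(1+\xi_i^TP^{-1}\xi_i)^3B^TP^{-1}\xi_i,\qquad \dot c_i=\xi_i^TP^{-1}BB^TP^{-1}\xi_i. \tag{3}
$$
Here $c_i(0)\ge1$, the matrix $P>0$ satisfies $AP+PA^T-2BB^T<0$, and $\xi_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$ for unit weights. The gains $c_i$ converge, but their limits can be very large.

To see this, define a graph $\mathcal G_N$ for $N\ge3$ by
$$
\mathcal N_i=\{i-1,N\}\quad(1\le i<N),\qquad \mathcal N_N=\{N-2,N-1\}.
$$
It satisfies Assumption 1, and each follower has two neighbors.

**Lemma 3.** *For $\mathcal G_N$, there are $\pi>0$ and $\lambda_N$ such that*
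$$
\pi^T\mathcal L_1=\lambda_N\pi^T,\qquad 0<\lambda_N\le6\cdot2^{-N}. \tag{4}
$$
*Moreover, let $\dot x_i=ax_i+u_i$ with scalar $a>0$, and let $u_i=-k_i(t)\xi_i$ with continuous $k_i\ge0$. If consensus is reached on $\mathcal G_N$ from $e_1(0)=\dots=e_N(0)=1$, then*
$$
\limsup_{t\to\infty}\max_i k_i(t)\ge a2^N/6.
$$

*Proof.* Lemma 1, applied to $2I-\mathcal L_1$, gives $\pi>0$ and a real $\lambda_N$. Let $q_i=1-2^{-i}$ for $i<N$ and $q_N=1$. Then $\mathcal L_1q=(0,\dots,0,6\cdot2^{-N})^T$. Hence $\lambda_N\pi^Tq=6\cdot2^{-N}\pi_N$, which gives (4).

The vector $\xi$ satisfies $\dot\xi=(aI-\mathcal L_1\mathrm{diag}(k_i))\xi$ and $\xi(0)=(1,0,\dots,0)^T$. The system matrix has nonnegative off-diagonal entries, so $\xi(t)\ge0$. Therefore
$$
\frac{d}{dt}\pi^T\xi\ge\big(a-\lambda_N\max_ik_i\big)\pi^T\xi .
$$
If the claimed bound failed, the positive function $\pi^T\xi$ would eventually increase and could not tend to zero. ∎

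Thus (3) ends with a gain exponential in $N$, even for scalar agents with two neighbors each. Our aim is a protocol whose gains and convergence rate are the same on all graphs.

## IV. Distributed Fixed-Gain Consensus Protocol Design

Fix any period $T>0$, and put
$$
h=T/3,\qquad \Delta=7T+\tau,\qquad \gamma=e^{-2\alpha\Delta}.
$$
A *model constant* is a number that depends only on $A,B,C,\alpha,T,\tau$ and the design choices made from them below.

Choose coordinates in which $A=\mathrm{diag}(A_1,A_2)$, where the eigenvalues of $A_1$ have real parts at least $-\alpha$ and $A_2+\alpha I$ is Hurwitz. Let $\Pi=[I\ \ 0]$, $B_1=\Pi B$, and $z_i=\Pi e_i$. By Assumption 2, the first block is controllable and observable. If this block is empty, then $u_i=0$ solves the problem, so we assume that it is not.

### A. The protocol

The transfer matrix $G(s)=C(sI-A)^{-1}B$ is nonzero, because the eigenvalues of $A_1$ are among its poles. Let $\chi(s)=\det(sI-A)\det(sI+A_1)$. Choose a real vector $v$ and frequencies $0<\omega_1<\omega_2$ such that
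$$
\chi(\iota\omega_\nu)\ne0,\qquad G(\iota\omega_\nu)v\ne0,\qquad \nu=1,2.
$$
With $W_c=\int_0^Te^{-A_1\theta}B_1B_1^Te^{-A_1^T\theta}d\theta$, which is invertible, define
$$
\begin{aligned}
U(\theta)&=-B_1^Te^{-A_1^T\theta}W_c^{-1},\\
\psi_\nu(\theta)&=v\cos\omega_\nu\theta+U(\theta)\int_0^Te^{-A_1\sigma}B_1v\cos\omega_\nu\sigma\,d\sigma .
\end{aligned} \tag{5}
$$

Follower $i$ performs its *update* $k\ge0$ at time $t_i^k=\phi_i+kT$. The offsets $\phi_i\in[0,T)$ are arbitrary and unknown to the other agents. An update produces an estimate $\hat z_i^k$ of $z_i(t_i^k)$, a *radius* $r_i^k\ge0$, and an *alarm* $b_i^k\ge0$. The input is
$$
u_i(t_i^k+\theta)=U(\theta)\hat z_i^k+\psi_1(\theta)r_i^k+\psi_2(\theta)b_i^k,\qquad 0\le\theta<T. \tag{6}
$$
Before the first update, (6) is used with $k=-1$ and an arbitrary initial triple.

Let $\varepsilon_i^k=z_i(t_i^k)-\hat z_i^k$. By (5), $\int_0^Te^{-A_1\theta}B_1U\,d\theta=-I$ and $\int_0^Te^{-A_1\theta}B_1\psi_\nu\,d\theta=0$. Hence, in the undisturbed case,
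$$
z_i(t_i^{k+1})=e^{A_1T}\varepsilon_i^k,\qquad k\ge0. \tag{7}
$$
The last two terms of (6) thus have no net effect on $z_i$ over a period. Their purpose is to make $r_i^k$ and $b_i^k$ visible to the agents that measure follower $i$.

**Lemma 4.** *There are a real matrix function $g_0$ and complex row vector functions $g_1,g_2$, all continuous on $[0,h]$, with the following properties.*

*(a) $\int_0^hg_0(\theta)Ce^{A\theta}d\theta=\Pi$.*

*(b) Let $\eta$ be the output of $(A,B,C)$ on $[0,h]$ for any initial state and the input $U(\theta+\sigma)\hat z+\psi_1(\theta+\sigma)r+\psi_2(\theta+\sigma)b$, where $\sigma$ and $\hat z$ are arbitrary and $r,b\ge0$. Then $|\int_0^hg_1\eta\,d\theta|=r$ and $|\int_0^hg_2\eta\,d\theta|=b$.*

*Proof.* The kernel of $W_o=\int_0^he^{A^T\theta}C^TCe^{A\theta}d\theta$ is the unobservable subspace, which lies in $\ker\Pi$ by Assumption 2. So $g_0(\theta)=\Pi W_o^\dagger e^{A^T\theta}C^T$ satisfies (a), where $\dagger$ denotes the pseudoinverse.

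In (b), the output has the form
$$
\eta(\theta)=\eta_0(\theta)+\sum_{\nu=1}^2\mathrm{Re}\big(\beta_\nu G(\iota\omega_\nu)v\,e^{\iota\omega_\nu\theta}\big),
$$
where $\chi(d/d\theta)\eta_0=0$, $\beta_1=re^{\iota\omega_1\sigma}$, and $\beta_2=be^{\iota\omega_2\sigma}$. The real functions of this form, with arbitrary complex $\beta_1,\beta_2$, make up a finite-dimensional subspace of $L^2[0,h]$. Exponential polynomials with distinct exponents are linearly independent on every interval. Hence the real and imaginary parts of $\beta_\nu$ are well-defined linear functionals on this subspace. Representing them by inner products gives $g_\nu$. ∎

Follower $i$ removes its own input from a measurement by forming
$$
\eta_{ij}^s(\theta)=-y_{ij}(s+\theta)+\int_0^\theta Ce^{A(\theta-\sigma)}Bu_i(s+\sigma)\,d\sigma,\qquad 0\le\theta\le h. \tag{8}
$$
In the undisturbed case, this is the output of $(A,B,C)$ with initial state $e_j(s)-e_i(s)$ and input $u_j(s+\cdot)$.

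Let $\kappa_0\ge1$ be an upper bound for $\|e^{A_1\theta}\|$ on $[0,\Delta]$, for $\|U\|$, $|\psi_1|$, and $|\psi_2|$ on $[0,T]$, and for the two numbers
$$
T\|B_1\|,\qquad \int_0^h\!\!\int_0^\theta\|g_0(\theta)Ce^{A(\theta-\sigma)}B\|\,d\sigma\,d\theta .
$$
Set $\kappa=9\kappa_0^5$.

At $t=t_i^k$, let $s=t-\tau-3T$, so that the measurements on $[s-3T,s+3T]$ have arrived. For each $j\in\mathcal N_i$, follower $i$ computes the readings
$$
\mu_{\nu,m}=\Big|\int_0^hg_\nu\,\eta_{ij}^{s+mh}\,d\theta\Big|,\qquad \nu=1,2,\quad m=-9,\dots,8,
$$
and then
$$
\begin{aligned}
\hat r_{ij}&=\max_{-6\le m\le4}\min\{\mu_{1,m},\mu_{1,m+1}\},\\
\hat b_{ij}&=\max_{-9\le m\le7}\min\{\mu_{2,m},\mu_{2,m+1}\},\\
\hat z_{ij}&=-e^{A_1(t-s)}\int_0^hg_0\,\eta_{ij}^s\,d\theta+\int_s^te^{A_1(t-\sigma)}B_1u_i(\sigma)\,d\sigma .
\end{aligned} \tag{9}
$$
The vector $\hat z_{ij}$ is the value that $z_i(t)$ would have if agent $j$ were the leader. The follower also counts itself as a source, with
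$$
\hat z_{ii}=0,\qquad \hat r_{ii}=r_i^{k-1},\qquad \hat b_{ii}=b_i^{k-1}.
$$
With $j$ ranging over the *sources* $\mathcal N_i\cup\{i\}$, let
$$
\overline z=\min_j(\hat z_{ij}+\kappa\hat r_{ij}\mathbf 1),\qquad
\underline z=\max_j(\hat z_{ij}-\kappa\hat r_{ij}\mathbf 1),\qquad
\delta_i^k=|(\underline z-\overline z)_+|.
$$
The update is
$$
\hat z_i^k=\tfrac12(\overline z+\underline z),\qquad
b_i^k=\delta_i^k+\gamma\max_j\hat b_{ij},\qquad
r_i^k=b_i^k+4\kappa\min_j\hat r_{ij}. \tag{10}
$$

Equations (6) and (8)–(10) form the protocol. They involve only fixed bounded linear operations, moduli, maxima, and minima. The update is therefore positively homogeneous and globally Lipschitz in the supremum norm. Its Lipschitz constant is a model constant, whatever the number of neighbors. Note also that
$$
0\le\delta_i^k\le b_i^k\le r_i^k,\qquad k\ge0. \tag{11}
$$

The closed-loop state $X(t)$ consists of the errors $e_i(t)$, the triples in force just before $t$, and the records of all $u_i$ and $y_{ij}$ on $[t-\Delta,t)$. Its norm $\|X(t)\|$ is the supremum of the absolute values of all entries. The initial records are arbitrary bounded measurable functions and need not come from any motion. Each update uses only past data, so solutions exist and are unique for all $t\ge0$.

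### B. Convergence

We first show what (9) recovers when the clocks are not synchronized.

**Lemma 5.** *Let the system be undisturbed, let $t=t_i^k\ge\Delta$, and let $j$ be a source of $i$. If $j=0$, then $\hat z_{ij}=z_i(t)$ and $\hat r_{ij}=\hat b_{ij}=0$. Otherwise, there are nonempty index sets $\mathcal P_1\subseteq\mathcal P_2\subseteq\mathcal P_3$, with $t-\Delta<t_j^l<t$ for $l\in\mathcal P_3$ and $t_j^l\le t-T$ for $l\in\mathcal P_2$, such that*
$$
\max_{l\in\mathcal P_1}r_j^l\le\hat r_{ij}\le\max_{l\in\mathcal P_2}r_j^l,\qquad
\max_{l\in\mathcal P_2}b_j^l\le\hat b_{ij}\le\max_{l\in\mathcal P_3}b_j^l, \tag{12}
$$
$$
|\hat z_{ij}-z_i(t)|\le\kappa\max_{l\in\mathcal P_1}\max\{|\varepsilon_j^l|,r_j^l\}. \tag{13}
$$

*Proof.* For $j=i$, take all three sets equal to $\{k-1\}$ and use (7). For $j\ne i$, Lemma 4(a) gives
$$
z_i(t)-\hat z_{ij}=e^{A_1(t-s)}\Big[z_j(s)+\int_0^h\!\!\int_0^\theta g_0(\theta)Ce^{A(\theta-\sigma)}Bu_j(s+\sigma)\,d\sigma\,d\theta\Big]. \tag{14}
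$$
Since $z_0=0$ and $u_0=0$, the case $j=0$ follows from (14) and Lemma 4(b).

Now let $j$ be another follower. Choose $l_0$ with $t_j^{l_0}\le s<t_j^{l_0+1}$, and let $\mathcal P_1=\{l_0-1,l_0,l_0+1\}$. Put
$$
J_2=[s-2T,s+2T],\qquad J_3=[s-3T,s+3T].
$$
Let $\mathcal P_2$ and $\mathcal P_3$ index the open periods $(t_j^l,t_j^{l+1})$ that meet $J_2$ and $J_3$, respectively. The stated bounds on $t_j^l$ follow. Also, the periods in $\mathcal P_1$ lie in $J_2$, and those in $\mathcal P_2$ lie in $J_3$.

The cells $[s+mh,s+(m+1)h]$ used for $\hat r_{ij}$ tile $J_2$, and those used for $\hat b_{ij}$ tile $J_3$. By Lemma 4(b), a cell contained in $[t_j^l,t_j^{l+1}]$ has readings $\mu_{1,m}=r_j^l$ and $\mu_{2,m}=b_j^l$.

Two adjacent cells have total length less than $T$, so at least one of them lies in a single period. The smaller of their readings is thus at most a value actually sent. This proves the upper bounds in (12). Conversely, each period contained in $J_2$ or $J_3$ contains two adjacent cells of that interval, and both read its value exactly. This proves the lower bounds.

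For (13), let $E$ denote the maximum on its right-hand side. For $l=l_0,l_0+1$, equation (7) gives $|z_j(t_j^l)|\le\kappa_0E$, and so $|\hat z_j^l|\le2\kappa_0E$. By (6) and (11), $|u_j|\le4\kappa_0^2E$ on these two periods, which cover $[t_j^{l_0},s+h]$. Consequently, $|z_j(s)|\le5\kappa_0^4E$. The bracket in (14) is then at most $9\kappa_0^4E$, which proves (13). ∎

The next lemma bounds the growth of solutions over finite times.

**Lemma 6.** *There is a model constant $K_0\ge1$ with the following property. Let $X$ be a solution with $w\le\bar w$ on $[t_0,t]$, and let $X'$ be an undisturbed solution with the same graph and clocks. Then*
$$
\|X(t)-X'(t)\|\le K_0^{1+(t-t_0)/T}\big(\|X(t_0)-X'(t_0)\|+\bar w\big). \tag{15}
$$

*Proof.* First let $t\le t_0+T$. Denote the last factor in (15) by $E_0$, and let
$$
E(\sigma)=E_0+\max_i\sup_{[t_0,\sigma]}|e_i-e_i'|.
$$
Each follower updates exactly once in $[t_0,t_0+T)$. Before that update, its inputs in the two solutions differ by at most $3\kappa_0E_0$. Up to time $\sigma$, its measurements differ by at most $(1+2\|C\|)E(\sigma)$. Since the update is Lipschitz, its triples and inputs at time $\sigma$ differ by at most $K'E(\sigma)$, for a model constant $K'$. Integrating (2) gives
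$$
E(\sigma)\le(2+T)E_0+(\|A\|+K'\|B\|)\int_{t_0}^{\sigma}E(\theta)\,d\theta .
$$
By Gronwall's inequality, $\|X(t)-X'(t)\|+\bar w\le K_0E_0$ for a model constant $K_0$. Iterating over intervals of length $T$ proves (15). ∎

We can now state the main result.

**Theorem 1.** *Let Assumption 2 hold, and let $T>0$ and $\tau\ge0$. There are model constants $\Lambda_1>1$ and $\alpha'>\alpha$ such that, for every $N$, every graph satisfying Assumption 1, all clock offsets, and every initial state, the undisturbed system under the protocol (6), (8)–(10) satisfies*
$$
\|X(t)\|\le\Lambda_1^D\,e^{-\alpha't}\,\|X(0)\|,\qquad t\ge0. \tag{16}
$$
*In particular, the consensus errors, the inputs, and all controller variables converge to zero exponentially.*

*Proof.* By Lemma 2 and (11), every source $j$ of an update at $t=t_i^k$ satisfies
$$
|\varepsilon_i^k|\le|z_i(t)-\hat z_{ij}|+\kappa\hat r_{ij}+\tfrac12b_i^k. \tag{17}
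$$

*Step 1: The local alarm bounds the true error.* Call an update *$Q$-dominated* if
$$
\max\{|\varepsilon_i^k|,r_i^k\}\le Qb_i^k.
$$
Let $\Lambda_0=5\kappa/\gamma$. We claim the following.

(P) Let $Q\ge1$. Suppose that an update at $t\ge\Delta$ has a source $j$ that is the leader, or whose updates indexed by $\mathcal P_2$ are all $Q$-dominated. Then this update is $\Lambda_0Q$-dominated.

Indeed, Lemma 5 and (10) give
$$
\max\{|z_i(t)-\hat z_{ij}|,\ \kappa\hat r_{ij}\}\le\kappa Q\hat b_{ij}\le\frac{\kappa Q}{\gamma}b_i^k .
$$
By (17) and (10), both $|\varepsilon_i^k|$ and $r_i^k$ are then at most $(1+4\kappa Q/\gamma)b_i^k\le\Lambda_0Qb_i^k$. This proves (P).

Apply (P) inductively along shortest paths from the leader. For a follower of depth $m$, all updates at times $t\ge m\Delta$ are $\Lambda_0^m$-dominated. Therefore
$$
\max\{|\varepsilon_i^k|,r_i^k\}\le\Lambda_0^Db_i^k\qquad\text{whenever }t_i^k\ge D\Delta. \tag{18}
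$$

*Step 2: The radii become true error bounds.* Call an update *$R$-accurate* if $|\varepsilon_i^k|\le Rr_i^k$. Suppose that $R\ge1$ and that all updates from some time $t_*\ge0$ on are $R$-accurate. Consider an update at $t\ge t_*+\Delta$. By Lemma 5, each of its sources satisfies
$$
|z_i(t)-\hat z_{ij}|\le R\kappa\hat r_{ij}. \tag{19}
$$
Using (17) with a source of smallest $\hat r_{ij}$, we obtain
$$
|\varepsilon_i^k|\le2R\kappa\min_j\hat r_{ij}+\tfrac12b_i^k\le\frac R2\,r_i^k .
$$
So all updates from time $t_*+\Delta$ on are $R/2$-accurate.

Let $M=\lceil D\log_2\Lambda_0\rceil$. By (18) and (11), all updates from time $D\Delta$ on are $2^M$-accurate. Hence all updates from time $(D+M)\Delta$ on are 1-accurate. Put
$$
t_1=(D+M+1)\Delta .
$$
For updates at $t\ge t_1$, inequality (19) holds with $R=1$. Lemma 2, with the common point $z_i(t)$, then gives $\delta_i^k=0$.

*Step 3: The alarms decay.* For an update at $t\ge t_1$, it now follows from (10) and (12) that
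$$
b_i^k\le\gamma\max\{b_j^l:\ t-\Delta<t_j^l<t\}.
$$
Let $\bar X=\sup_{0\le t\le t_1}\|X(t)\|$. Since $\gamma=e^{-2\alpha\Delta}$, induction over the updates in order of time yields
$$
b_i^k\le\bar Xe^{-2\alpha(t_i^k-t_1)},\qquad k\ge0.
$$
By (18), the same bound multiplied by $\Lambda_0^D$ holds for $|\varepsilon_i^k|$ and $r_i^k$ when $t_i^k\ge D\Delta$. By (7), $\hat z_i^k=e^{A_1T}\varepsilon_i^{k-1}-\varepsilon_i^k$. Thus, for $t\ge t_1$, the triples in force, $u_i(t)$, and $z_i(t)$ are bounded by a model constant times $\Lambda_0^D\bar Xe^{-2\alpha(t-t_1)}$.

Choose $\alpha'\in(\alpha,2\alpha)$ such that $A_2+\alpha'I$ is Hurwitz. The second block of $e_i$ has system matrix $A_2$ and is driven by $u_i$, so it obeys a bound of the same form with rate $\alpha'$. So do the records, which consist of past values of $u_i$ and $C(e_i-e_j)$. Hence, for a model constant $K''$,
$$
\|X(t)\|\le K''\Lambda_0^D\bar Xe^{-\alpha'(t-t_1)},\qquad t\ge0.
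$$
Finally, Lemma 6 with $X'=0$ gives $\bar X\le K_0^{1+t_1/T}\|X(0)\|$. Since $t_1$ is at most a model constant times $D$, and $D\ge1$, (16) follows. ∎

**Remark 1.** Stabilizability and detectability are necessary for exponential stability even with one follower, whose error system is $(A,B,C)$. They are therefore necessary and sufficient for a protocol as in Theorem 1 to exist for some $\alpha>0$. No condition is placed on the zeros or the relative degree, and none links the instability of $A$ to $T$, $\tau$, or the graph.

**Remark 2.** The two signals have opposite roles. Radii are passed on by a minimum and are amplified, so information that circulates without returning to the leader loses its influence. A zero radius cannot be amplified, however. Alarms are passed on by a maximum, so a disagreement makes the radii of all downstream followers positive. They are also attenuated, so they die out once disagreements stop. The readings must not create false alarms, since the ratio of radius to alarm can grow with the depth. This is the reason for the minima in (9).

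**Remark 3.** Unlike (3), the protocol needs the individual relative measurements, and their sum does not suffice. The records enter (9) only through integrals with fixed kernels, so finitely many reset integrators and registers per neighbor realize it. The leader is essential to the construction: without paths from it, the radii can grow without bound.

## V. Extensions to Disturbances and Switching Graphs

The gains in (3) can drift under bounded disturbances [7]. The present protocol needs no modification and no bound on the disturbances.

**Theorem 2.** *Under Assumptions 1 and 2, there is a model constant $\Lambda$ such that every solution of (2) under the protocol (6), (8)–(10) satisfies*
$$
\|X(t)\|\le\Lambda^D\Big(e^{-\alpha t}\|X(0)\|+\sup_{0\le\sigma\le t}e^{-\alpha(t-\sigma)}w(\sigma)\Big). \tag{20}
$$

*Proof.* The offsets and the initial state in Theorem 1 are arbitrary, so (16) applies from any initial time. Put
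$$
S=\frac{D\ln\Lambda_1+\ln2}{\alpha'-\alpha},\qquad Y(t)=e^{\alpha t}\|X(t)\|,\qquad W(t)=\sup_{0\le\sigma\le t}e^{\alpha\sigma}w(\sigma).
$$
Compare $X$ with the undisturbed solution that agrees with it at $t_0$. For $t_0\le t\le t_0+S$, Theorem 1 and Lemma 6 give
$$
Y(t)\le\Lambda_1^De^{-(\alpha'-\alpha)(t-t_0)}Y(t_0)+K_1W(t),\qquad K_1=e^{\alpha S}K_0^{1+S/T}.
$$
At $t=t_0+S$, the coefficient of $Y(t_0)$ equals $1/2$. Hence $Y(mS)\le Y(0)+2K_1W(mS)$ for all integers $m\ge0$. It follows that
$$
Y(t)\le\Lambda_1^D\big(Y(0)+3K_1W(t)\big),\qquad t\ge0.
$$
Since $S$ is at most a model constant times $D$, this proves (20). ∎

**Remark 4.** Bounded noise, disturbances, and leader inputs thus produce proportionally bounded errors, and vanishing ones preserve exact consensus. Small modeling errors are tolerated as well. If
$$
w(t)\le\tfrac12\Lambda^{-D}\sup_{0\le\sigma\le t}e^{-\alpha(t-\sigma)}\|X(\sigma)\|
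$$
along a solution, then (20) gives $\|X(t)\|\le2\Lambda^De^{-\alpha t}\|X(0)\|$. This covers, for example, small differences between the followers' input matrices. The margin depends on $D$, but not on the initial state.

Now let the graph vary with time. At an update at time $t$, follower $i$ takes $\mathcal N_i$ to be the set of agents $j$ for which the edge $(j,i)$ was present throughout $(t-\tau-6T,\,t-\tau)$. This set may be empty. Records of absent edges are set to zero. The protocol is otherwise unchanged.

*Assumption 3:* There is $H>0$ with the following property. For every $t\ge0$, consider the edges that are present throughout some open subinterval of $[t,t+H]$ of length $7T$. These edges form a graph satisfying Assumption 1.

Suppose that the graph has a known dwell time and that its union over each interval of length $H_0$ satisfies Assumption 1. If $7T$ is chosen no larger than the dwell time, then Assumption 3 holds with $H=H_0+14T$. The agents need not know $H_0$, and the graph may be disconnected at every instant.

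**Theorem 3.** *Under Assumptions 2 and 3, the conclusions of Theorems 1 and 2 hold with*
$$
D=\lceil N(H+2\Delta)/T\rceil .
$$

*Proof.* Lemmas 5 and 6 and property (P) remain valid, and Assumption 3 is preserved by time shifts. Connectivity was used only to obtain (18), so it suffices to prove (18) again.

Fix $t_*\ge0$. Call an update at time $t$ *informed* if it is $\Lambda_0^{(t-t_*)/T}$-dominated. The updates indexed by $\mathcal P_2$ occur no later than $t-T$. By (P), an update at $t\ge t_*+\Delta$ is therefore informed if one of its sources is the leader or has only informed updates in $\mathcal P_2$. Each follower is its own source, so all its later updates are then informed too.

Let $s_m=t_*+m(H+2\Delta)$. We construct sets $V_m$, each consisting of the leader and $m$ followers, such that all updates of these followers from time $s_m$ on are informed. Start with $V_0=\{0\}$.

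For $m<N$, apply Assumption 3 to $[s_m+\Delta,\,s_m+\Delta+H]$. It gives an edge $(j,i)$ with $j\in V_m$ and $i\notin V_m$ that is present on a subinterval of length $7T$. Thus $j$ is a source of an update of $i$ at some $t\in[s_m+\Delta,s_{m+1}]$. If $j\ne0$, its updates in $\mathcal P_2$ occur after $t-\Delta\ge s_m$ and are informed. So this update of $i$ and all later ones are informed, and we set $V_{m+1}=V_m\cup\{i\}$.

For an update at any $t\ge N(H+2\Delta)$, choose $t_*=t-N(H+2\Delta)$. Then $t=s_N$, so the update is $\Lambda_0^D$-dominated. Since $D\Delta\ge N(H+2\Delta)$, this proves (18). ∎

**Remark 5.** The static protocol in [11] is much simpler. It requires state feedback, undirected links between followers, a gain that depends on $N$, and a graph-dependent bound on the instability of $A$. Theorem 3 needs none of these, but it does use a lower bound on the dwell time.

## VI. Two Limitations for Unstable Agents

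The protocol is not differentiable at consensus, and its overshoot bound is exponential in $D$. This section shows that both features are forced within broad classes of protocols. Throughout, the system is undisturbed and $A$ has an eigenvalue with real part $a>0$.

On $\mathcal G_N$, let each follower $i$, with neighbors $j$ and $l$, use the same finite-dimensional controller
$$
\dot\zeta_i=f(t,\zeta_i,y_{ij},y_{il}),\qquad u_i=g(t,\zeta_i,y_{ij},y_{il}),\qquad \zeta_i(kT)=J(\zeta_i(kT^-)). \tag{21}
$$
The maps do not depend on $N$. They vanish at the origin and are Lipschitz near it, uniformly in $t$. The maps $f$ and $g$ are $T$-periodic and piecewise continuous in $t$.

We say that (21) *treats neighbors alike* if there is a matrix $\Sigma$ with $\Sigma^2=I$ such that
$$
f(t,\Sigma\zeta,y',y)=\Sigma f(t,\zeta,y,y'),\qquad g(t,\Sigma\zeta,y',y)=g(t,\zeta,y,y'),\qquad J(\Sigma\zeta)=\Sigma J(\zeta).
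$$
The matrix $\Sigma$ exchanges the registers assigned to the two neighbors. Protocols driven by $y_{ij}+y_{il}$ have $\Sigma=I$. The class contains time-invariant protocols, and it contains the protocol of Section IV when $\tau=0$ and the offsets are zero.

**Theorem 4.** *Suppose that (21) treats neighbors alike and that $f(t,\cdot)$, $g(t,\cdot)$, and $J$ are differentiable at the origin. Then, for all sufficiently large $N$, the origin of the closed loop on $\mathcal G_N$ is not locally exponentially stable.*

*Proof.* By Gronwall's inequality and dominated convergence, the map that advances the closed loop by one period is differentiable at the origin. Its derivative is the period map of the linearized system. Local exponential stability would force the powers of this derivative to decay. It therefore suffices to find an eigenvalue outside the unit disk.

Write the linear parts of $f$, $g$, and $J$ as
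$$
F_0\zeta+F_1y+F_2y',\qquad G_0\zeta+G_1y+G_2y',\qquad J_0\zeta .
$$
By symmetry, $F_0$ and $J_0$ commute with $\Sigma$, and $F_2=\Sigma F_1$, $G_0\Sigma=G_0$, and $G_2=G_1$. Let $\Theta=(I+\Sigma)/2$. With $\pi$ from Lemma 3, put $\tilde e=\sum_i\pi_ie_i$ and $\tilde\zeta=\sum_i\pi_i\Theta\zeta_i$. Since $y_{ij}+y_{il}=C\sum_m(\mathcal L_1)_{im}e_m$, the linearized system gives
$$
\begin{aligned}
\dot{\tilde e}&=(A+\lambda_NBG_1C)\tilde e+BG_0\tilde\zeta,\\
\dot{\tilde\zeta}&=F_0\tilde\zeta+\lambda_N\Theta F_1C\tilde e,\qquad \tilde\zeta(kT)=J_0\tilde\zeta(kT^-),
\end{aligned}
$$
with $\tilde\zeta$ in the range of $\Theta$.

This system is a quotient of the linearized system, so the eigenvalues of its period map are eigenvalues of the full period map. Its dimension is independent of $N$, and its period map depends continuously on $\lambda_N$. When $\lambda_N$ is replaced by zero, that map is block triangular with a diagonal block $e^{AT}$. It then has an eigenvalue of modulus $e^{aT}>1$. Since $\lambda_N\to0$ by (4), the claim follows. ∎

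In particular, no linear protocol in this class works on all leader-rooted graphs. The smooth protocol (3) is consistent with Theorem 4, because it has a continuum of equilibria and reaches one that depends on the graph.

**Theorem 5.** *Consider any protocol in which the input of each follower on $[kT,(k+1)T)$ is determined by its initial memory and its measurements up to time $kT$. Suppose that zero initial memory and zero measurements produce zero input. There is $c>0$, depending only on $A$, such that on the path $0\to1\to\dots\to D$ some solution with zero initial memory and nonzero initial errors satisfies*
$$
|e_D((D-1)T)|\ge c\,e^{a(D-1)T}\max_i|e_i(0)|.
$$

*Proof.* Choose a nonzero $e^*$ in the real invariant line or plane associated with the unstable eigenvalue. Then $|e^{At}e^*|\ge c\,e^{at}|e^*|$ for some $c>0$ and all $t\ge0$. Give every follower the initial error $e^*$.

We claim that $u_m=0$ on $[0,(m-1)T)$. This is vacuous for $m=1$. If it holds for $m$, then $e_m(t)=e^{At}e^*$ up to time $(m-1)T$. By induction over the update times, follower $m+1$ applies zero input and measures zero up to that time. Its input therefore remains zero on $[0,mT)$, which proves the claim. Hence $e_D((D-1)T)=e^{A(D-1)T}e^*$. ∎

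**Remark 6.** By Theorem 1, the state is reduced by a factor $\epsilon$ within time $(D\ln\Lambda_1+\ln(1/\epsilon))/\alpha$. Theorem 5 shows that, for a fixed update period, the linear dependence of this time on $D$ and the exponential dependence of the overshoot on $D$ are both of the right order. The base $\Lambda_1$ obtained here is conservative, and no optimality is claimed for it.

## VII. Conclusion

Fully distributed leader-follower consensus does not require adaptive gains when the followers measure their neighbors separately. For identical stabilizable and detectable linear agents, one Lipschitz protocol gives global exponential stability and linear disturbance bounds on all leader-rooted directed graphs, without a communication channel. The graph affects these estimates only through its depth. The same protocol handles uniformly jointly rooted switching graphs with a known dwell time.

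The construction does not cover networks with no leader or with several leaders, or followers that measure only a sum of relative outputs. Finding the smallest achievable base of the overshoot bound is another open question.
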